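# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR INVENTORY CONTROL UNDER DIRICHLET PROCESS LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the convergence theorem of Larson, Olson and Sharma for a firm that learns its demand distribution from a Dirichlet process prior. The model is theirs. Demand is i.i.d. and backlogged, costs are discounted and linear apart from a fixed order cost, the penalty cost exceeds the purchase cost, and the purchase and holding costs are not both zero. The prior forecast and the true distribution need only have finite means. One induction bounds the gap between the value functions with and without learning. The bound is uniform in the inventory level and in the horizon, finite or infinite, and tends to zero almost surely. Consequently every limit point of the optimal (s,S) pairs is optimal for the true distribution. The pairs converge if the orders converge at every inventory level, and the reorder points converge whenever the fixed cost is positive. Two examples show the limits of these results.

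## 1. INTRODUCTION

A firm with a long record of demand should behave almost as if it knew the demand distribution. Early results of this kind concern parametric families (Scarf [1959], Iglehart [1964]). Larson, Olson and Sharma [1991, 2001], hereafter LOS, treat a Dirichlet process prior and a fixed order cost. Their main result, Theorem 5 of the 1991 paper, says that values converge to those of the known-demand problem, that optimal orders become nearly optimal for that problem, and that the (s,S) pairs converge to an optimal pair if the orders converge. Their proof derives equicontinuity from the (s,S) structure, applies the Ascoli-Arzelà theorem, interchanges limits with suprema, and treats the infinite horizon by a further argument.[1]

This paper replaces those steps with one inequality, proved by induction on the horizon. Comparing two dynamic programs through a Lipschitz value function and the Kantorovich distance is a standard method (Müller [1997], Hinderer [2005], Zhou, Song and Yüksel [2024]). Bozkurt, Mahajan, Nayyar and Ouyang [2024] give a version with a state-dependent weight whose expected growth is controlled, and our induction is of that type. The obstacle under learning is that the firm anticipates revising its forecast, and one extreme observation can move the forecast arbitrarily far. What is added here is the remark that, on average, a revision increases the forecast error by at most twice the true mean demand times the weight of the new observation. That is enough to close the induction.

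Other work on Bayesian control addresses different problems. Shapiro, Zhou, Lin and Wang [2023] prove convergence when a parametric posterior is held fixed during planning. Ma, Chen and Xu [2024] allow anticipated learning, again in a parametric family. Chen and Myung [2020] develop finite horizon dynamic programming under a Dirichlet process prior.

Section 2 sets out the model and the facts needed about forecasts. Section 3 states the inequality and the convergence theorem, and Section 4 gives two examples. Section 5 concludes. All proofs are in the Appendix. No result of LOS is assumed, and the classical facts on existence and (s,S) structure are proved as well.

## 2. THE INVENTORY MODEL AND THE UPDATING OF FORECASTS

In each period a firm with inventory $x\in\mathbb R$ orders $u\ge0$, receives the order at once, and then observes demand $\omega\ge 0$. Unmet demand is backlogged, so the next period starts with $x+u-\omega$. The firm pays $C(u)+L(x+u-\omega)$, where

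$$C(u)=K\,1_{\{u>0\}}+cu,\qquad L(y)=h\max(y,0)+p\max(-y,0).$$

The discount factor is $\beta\in(0,1)$. Throughout, $K,c,h\ge0$, $p>c$ and $c+h>0$.[2]

Demands $\omega_1,\omega_2,\dots$ are i.i.d. with distribution $F^*$ and finite mean $\mu$. The firm's prior is a Dirichlet process whose parameter $\alpha$ is a finite non-null measure on $\mathbb R_+$ with finite first moment. We identify distributions with their distribution functions, and write $m(F)$ for the mean of $F$ and $\delta_\omega$ for the unit mass at $\omega$.

**Fact 1 (Ferguson [1973]).** *Under this prior, the conditional distribution of the next demand given $\omega_1,\dots,\omega_n$ is*

$$F_n=\frac{\alpha+\delta_{\omega_1}+\dots+\delta_{\omega_n}}{\alpha(\mathbb R_+)+n}.$$

Call $b=(F,\theta)$ a *belief* if $F$ is a distribution on $\mathbb R_+$ with finite mean and $0\le\theta<1$. Here $F$ is the forecast and $\theta$ is the weight that the next observation will receive. After demand $\omega$ the belief becomes

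$$b^\omega=\Big(F^\omega,\ \frac{\theta}{1+\theta}\Big),\qquad F^\omega=(1-\theta)F+\theta\delta_\omega .$$

By Fact 1, the learning firm passes through the beliefs

$$b_n=(F_n,\theta_n),\qquad \theta_n=\frac1{\alpha(\mathbb R_+)+n+1}.$$

A firm that knows the distribution holds the belief $b^*=(F^*,0)$, which never changes. One dynamic program therefore covers both firms.

Measure the error of a forecast by its Kantorovich distance from the truth,

$$d(F)=\int_0^\infty|F(t)-F^*(t)|\,dt .$$

**LEMMA 1.** *Let $(F,\theta)$ be a belief.*

*(a) If $f$ is Lipschitz with constant $M$, then $\left|\int f\,dF-\int f\,dF^*\right|\le M\,d(F)$.*

*(b) $\int d(F^\omega)\,dF(\omega)\le d(F)+2\mu\theta$.*

*(c) With probability one, $d(F_n)\to0$.*

## 3. CONVERGENCE OF VALUES AND (s,S) POLICIES

Set $V_0=0$. With $T$ periods to go, define

$$G_T(z,b)=cz+\int\big[L(z-\omega)+\beta V_{T-1}(z-\omega,b^\omega)\big]\,dF(\omega),\tag{3.1}$$

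$$V_T(x,b)=\inf_{u\ge0}W_T(x,u,b),\qquad W_T(x,u,b)=K\,1_{\{u>0\}}-cx+G_T(x+u,b).\tag{3.2}$$

Thus $W_T$ is the cost of ordering $u$ now and acting optimally afterwards. Costs are non-negative, so these functions are non-decreasing in $T$. Their limits are denoted $G_\infty$, $V_\infty$ and $W_\infty$. An asterisk indicates evaluation at $b^*$, as in $V_T^*(x)=V_T(x,b^*)$. Put

$$M=\frac{\max(h,p)}{1-\beta}.$$

The next two theorems are classical in substance (Scarf [1960], Iglehart [1963]).

**THEOREM 2.** *For $T=1,\dots,\infty$ and every belief $b$, the function $V_T(\cdot,b)$ is finite and $M$-Lipschitz, and $G_T(\cdot,b)$ is continuous and tends to $+\infty$ as $|z|\to\infty$. Equations (3.1) and (3.2) also hold for $T=\infty$, with $\infty-1=\infty$.*

Call $(s,S)$ a *critical pair* for a function $G$ if

$$s\le S,\qquad G(S)=\min G,\qquad G(s)=K+\min G.$$

The corresponding *(s,S) rule* orders $S-x$ when $x<s$ and nothing when $x\ge s$.

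**THEOREM 3.** *For $T=1,\dots,\infty$ and every belief $b$, the function $G_T(\cdot,b)$ has a critical pair, and the rule of any critical pair attains the infimum in (3.2) at every $x$. If $K>0$, all critical pairs have the same $s$. Moreover, $V_T$ is the least expected discounted cost, and a policy made of these rules attains it.*

We now come to the inequality. Let

$$\varepsilon(b)=A\,d(F)+B\,\theta,\qquad A=\frac{M}{1-\beta},\qquad B=\frac{2\beta\mu A}{1-\beta}.$$

**LEMMA 4.** *For $T=1,\dots,\infty$, every belief $b$ and every $z\in\mathbb R$,*

$$|G_T(z,b)-G_T^*(z)|\le\varepsilon(b)\qquad\text{and}\qquad|V_T(z,b)-V_T^*(z)|\le\varepsilon(b).$$

Let $(s_T^n,S_T^n)$ be any critical pair for $G_T(\cdot,b_n)$, for instance the one with the smallest $s$, which LOS use. Let $u_T^n(x)$ be the order that its rule prescribes, and put $\varepsilon_n=\varepsilon(b_n)$.

**THEOREM 5.** *Under the assumptions of Section 2, $\varepsilon_n\to0$ with probability one. Along every demand path on which $\varepsilon_n\to0$, the following hold for all $T=1,\dots,\infty$.*

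*(i) $|V_T(x,b_n)-V_T^*(x)|\le\varepsilon_n$ for all $x$ and $n$.*

*(ii) For all $x$ and $n$, with $u=u_T^n(x)$,*

$$0\le C(u)+\int\big[L(x+u-\omega)+\beta V_{T-1}^*(x+u-\omega)\big]\,dF^*(\omega)-V_T^*(x)\le2\varepsilon_n .$$

*(iii) The sequence $(s_T^n,S_T^n)$ is bounded, and each of its limit points gives an optimal rule for the known distribution $F^*$. If $K>0$, then $s_T^n$ converges. If $\lim_n u_T^n(x)$ exists for every $x$, then $(s_T^n,S_T^n)$ converges, and its limit is optimal for $F^*$.*

Parts (i), (ii) and the last sentence of (iii) contain the theorem of LOS. The bounds are uniform over all $x$ and $T$, and finite means replace their finite variances. The proofs of (i) and (ii) make no use of the (s,S) form of the optimal order.[3]

## 4. EXAMPLES

In both examples $c=0$, $h=p=1$, and $F^*$ puts mass $1/2$ on each of $0$ and $1$.

### EXAMPLE 1

Neither term of $\varepsilon(b)$ can be dropped. Let $K=0$. If $F$ puts mass $q$ on $1$ and $1-q$ on $0$, then $V_1(1,b)=1-q$. Hence

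$$|V_1(1,b)-V_1^*(1)|=|q-\tfrac12|=d(F).$$

Now take $b=(F^*,\theta)$, so that the forecast is exactly right, and let $T=2$ and $x=0$. The expected cost in the first period is at least $1/2$, and ordering nothing achieves this. The revised forecast puts mass $(1+\theta)/2$ on the observed value. The expected cost in the second period is then at least $(1-\theta)/2$, and ordering up to the observed value achieves this. Therefore

$$V_2^*(0)-V_2(0,b)=\beta\theta/2 .$$

### EXAMPLE 2

The levels $S_T^n$ need not converge. Take $T=1$, any $K\ge0$, and $\alpha=\delta_0+\delta_1$. The only minimizer of $G_1(z,b_n)=\int|z-\omega|\,dF_n(\omega)$ is $1$ when the sample has more ones than zeros, and $0$ when it has more zeros than ones. With probability one each case occurs infinitely often, so $S_1^n$ oscillates.

Yet $u_1^n(x)=0$ for all $n$ and all $x\ge1$. The hypothesis of LOS that $\lim_n u_T^n(x)$ exists, which they state without a quantifier on $x$, therefore cannot refer to a single arbitrary $x$. Theorem 5 reads it as holding for every $x$.

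## 5. CONCLUDING REMARKS

The convergence theorem rests on two properties of the model. Costs are Lipschitz in the inventory level with a constant that does not involve $K$, and one observation increases the expected forecast error only in proportion to its weight.

The bound also gives a rate when $J=\int_0^\infty\sqrt{F^*(t)(1-F^*(t))}\,dt$ is finite. The empirical distribution function has variance $F^*(t)(1-F^*(t))/n$ at $t$, and $d$ is convex. Hence

$$E\,d(F_n)\le \frac{\alpha(\mathbb R_+)\,d(F_0)}{\alpha(\mathbb R_+)+n}+\frac J{\sqrt n},$$

and $E\,\varepsilon_n=O(n^{-1/2})$. The constants $A$ and $B$ grow without bound as $\beta\to1$, so the average cost criterion would need a different estimate.

## APPENDIX: PROOFS

**Proof of Lemma 1.** (a) By Fubini's theorem,

$$\int f\,dF=f(0)+\int_0^\infty f'(t)[1-F(t)]\,dt .$$

Subtract the same identity for $F^*$ and use $|f'|\le M$ almost everywhere.

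(b) The triangle inequality gives $d(F^\omega)\le(1-\theta)d(F)+\theta\,d(\delta_\omega)$ and $d(\delta_\omega)\le\omega+\mu$. Part (a) with $f(\omega)=\omega$ gives $m(F)\le\mu+d(F)$. Thus

$$\int d(F^\omega)\,dF(\omega)\le(1-\theta)d(F)+\theta\,[d(F)+2\mu]=d(F)+2\mu\theta .$$

(c) The weight of the prior in $F_n$ tends to zero. By the Glivenko-Cantelli theorem and the strong law, with probability one $F_n\to F^*$ pointwise and $m(F_n)\to\mu$. So the non-negative functions $1-F_n$ converge pointwise to $1-F^*$, and their integrals converge to its integral. By Scheffé's lemma they converge in $L^1$. //

**Proof of Theorem 2.** We show by induction on finite $T$ that $V_T(\cdot,b)$ is $M$-Lipschitz and that

$$0\le V_T(x,b)\le M|x|+\frac{M\,m(F)}{1-\beta}.$$

Both are clear for $T=0$. Assume them for $T-1$. Since $M=\max(h,p)+\beta M$, the function

$$W_T(x,u,b)=C(u)+\int\big[L(x+u-\omega)+\beta V_{T-1}(x+u-\omega,b^\omega)\big]\,dF(\omega)$$

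is $M$-Lipschitz in $x$ for each $u$, and hence so is its infimum. The upper bound follows on taking $u=0$ and using $\int m(F^\omega)\,dF(\omega)=m(F)$. The infimum may be restricted to rational $u$, so the same induction shows that $V_T$ is jointly Borel in the inventory level and the demands observed since any initial belief. All the integrals are therefore well defined.

Both properties pass to the limit $V_\infty$, and (3.1) does so by monotone convergence. Thus every $G_T(\cdot,b)$ is continuous. By Jensen's inequality,

$$G_T(z,b)\ge cz+L(z-m(F)),$$

which tends to $+\infty$ in both directions because $p>c$ and $c+h>0$.

This lower bound does not depend on $T$, and $V_T\le V_\infty<\infty$. For fixed $(x,b)$, the infima in (3.2) can therefore all be taken over one bounded interval of orders. There $G_T\uparrow G_\infty$ uniformly by Dini's theorem, so (3.2) holds for $T=\infty$. //

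**Proof of Theorem 3.** We follow Scarf [1960]. A function $\phi$ is *$k$-convex* if

$$\phi(y)\le\lambda\phi(x)+(1-\lambda)[\phi(z)+k]\quad\text{whenever }x<z,\ \ y=\lambda x+(1-\lambda)z,\ \ 0\le\lambda\le1 .$$

Write $G=G_T(\cdot,b)$ and $g=\min G$. Critical pairs exist by Theorem 2 and the intermediate value theorem. Let $(s,S)$ be one, and suppose for now that $G$ is $\beta K$-convex, hence $K$-convex.

*The rule is optimal.* If $x<s$, then $G(x)\ge K+g$, so ordering up to $S$ is optimal. This inequality is trivial when $K=0$, and otherwise follows from $K$-convexity at $x<s<S$. If $s\le x<z$, then $K$-convexity at these three points and $G(s)\le K+G(z)$ give $G(x)\le K+G(z)$, so ordering nothing is optimal. Consequently

$$H(x):=V_T(x,b)+cx=G(\max(x,s)).$$

*The point $s$ is unique if $K>0$.* Suppose $(s',S')$ is another critical pair with $s'>s$. Then $\beta K$-convexity at $s<s'<S'$ gives $G(s')<K+g$, a contradiction.

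*$H$ is $K$-convex.* Let $x<z$ and $y=\lambda x+(1-\lambda)z$. If $x\ge s$, then $H=G$ on $[x,z]$ and there is nothing to prove. If $x<s$, then $H(x)=G(s)\le H(z)+K$, so it suffices to prove the inequality with some $\lambda'\ge\lambda$ in place of $\lambda$. For $y\le s$ take $\lambda'=1$. For $y>s$ take $\lambda'=(z-y)/(z-s)$ and use the $K$-convexity of $G$.

It remains to justify the supposition. If $V_{T-1}(\cdot,b)$ is $K$-convex for every $b$, as $V_0$ is, then (3.1) shows that $G_T(\cdot,b)$ is $\beta K$-convex. The preceding paragraph then shows that $V_T(\cdot,b)$ is $K$-convex. This covers all finite $T$ by induction, and $G_\infty(\cdot,b)$ is $\beta K$-convex as a pointwise limit.

Finally, iterating (3.2) shows that every policy costs at least $V_T$ over $T$ periods, and hence at least $V_\infty$ over the infinite horizon. A policy that attains the infimum at each stage costs at most $V_T$. For $T=\infty$ this follows by iterating and dropping the non-negative remainder. The smallest $s$ and $S$ give a measurable such policy, because $S\le t$ exactly when $\inf_{z<t}G=g$, and $s\le t$ exactly when $\inf_{z<t}G\le K+g$, and all these infima can be taken over the rationals. //

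**Proof of Lemma 4.** The constants satisfy $A=M+\beta A$ and $B=\beta(2\mu A+B)$. The bound on $V_T$ is trivial for $T=0$. Assume it for $T-1$ and every belief.

The function $f=L+\beta V_{T-1}^*$ is $M$-Lipschitz, and (3.1) gives

$$G_T(z,b)-G_T^*(z)=\int f(z-\omega)\,d(F-F^*)(\omega)+\beta\int\big[V_{T-1}(z-\omega,b^\omega)-V_{T-1}^*(z-\omega)\big]\,dF(\omega).$$

Apply Lemma 1(a) to the first integral. To the second apply the induction hypothesis, the inequality $\theta/(1+\theta)\le\theta$, and Lemma 1(b). The result is

$$|G_T(z,b)-G_T^*(z)|\le M\,d(F)+\beta\big[A\,(d(F)+2\mu\theta)+B\theta\big]=A\,d(F)+B\theta .$$

By (3.2) the same bound holds for $W_T-W_T^*$, and so for the difference of the infima, $V_T-V_T^*$. This completes the induction. Letting $T\to\infty$ gives the infinite horizon case. //

**Proof of Theorem 5.** Lemma 1(c) and $\theta_n\to0$ give $\varepsilon_n\to0$ with probability one.

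(i) This is Lemma 4 at $b=b_n$.

(ii) The quantity to be bounded is $W_T^*(x,u)-V_T^*(x)$. Since $u$ is optimal at $b_n$, Lemma 4 gives

$$V_T^*(x)\le W_T^*(x,u)\le W_T(x,u,b_n)+\varepsilon_n=V_T(x,b_n)+\varepsilon_n\le V_T^*(x)+2\varepsilon_n .$$

(iii) Drop the subscript $T$. By Lemma 4, the minima of $G(\cdot,b_n)$ and $G^*$ differ by at most $\varepsilon_n$. Therefore

$$G^*(S^n)\to\min G^*,\qquad G^*(s^n)\to K+\min G^* .$$

Since $G^*$ is continuous and tends to $+\infty$ in both directions, the pairs $(s^n,S^n)$ are bounded and every limit point is a critical pair for $G^*$. By Theorem 3 its rule is optimal. When $K>0$ all the limit points have the same first coordinate, so $s^n$ converges.

Now suppose that $u^n(x)$ converges for every $x$. Choosing $x<\inf_n s^n$ shows that $S^n=x+u^n(x)$ converges, say to $S$. If $s^n$ did not converge, we could choose $x$ with

$$\liminf s^n<x<\limsup s^n\le S .$$

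Then $u^n(x)$ would equal $0$ infinitely often and $S^n-x$ infinitely often, and so would have the distinct limit points $0$ and $S-x$. Hence $(s^n,S^n)$ converges, and its limit is optimal by the preceding paragraph. //

## REFERENCES

Bozkurt, B., A. Mahajan, A. Nayyar and Y. Ouyang [2024] "Model Approximation in MDPs with Unbounded Per-Step Cost," arXiv:2402.08813.

Chen, T. and J. Myung [2020] "Nonparametric Adaptive Bayesian Stochastic Control Under Model Uncertainty," arXiv:2011.04804.

Feinberg, E.A. and M.E. Lewis [2015] "On the Convergence of Optimal Actions for Markov Decision Processes and the Optimality of (s,S) Inventory Policies," arXiv:1507.05125.

Feinberg, E.A. and Y. Liang [2017] "Stochastic Setup-Cost Inventory Model with Backorders and Quasiconvex Cost Functions," arXiv:1705.06814.

Ferguson, T.S. [1973] "A Bayesian Analysis of Some Nonparametric Problems," *Annals of Statistics*, 1, 209–230.

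Hinderer, K. [2005] "Lipschitz Continuity of Value Functions in Markovian Decision Processes," *Mathematical Methods of Operations Research*, 62, 3–22.

Iglehart, D.L. [1963] "Optimality of (s,S) Policies in the Infinite Horizon Dynamic Inventory Problem," *Management Science*, 9, 259–267.

______, [1964] "The Dynamic Inventory Problem with Unknown Demand Distribution," *Management Science*, 10, 429–440.

Larson, C.E., L.J. Olson and S. Sharma [1991] "Optimal Inventory Policies When the Demand Distribution Is Not Known," UCLA Working Paper No. 631.

______, [2001] "Optimal Inventory Policies When the Demand Distribution Is Not Known," *Journal of Economic Theory*, 101, 281–300.

Ma, W., Z. Chen and H. Xu [2024] "A Bayesian Composite Risk Approach for Stochastic Optimal Control and Markov Decision Processes," arXiv:2412.16488.

Müller, A. [1997] "How Does the Value Function of a Markov Decision Process Depend on the Transition Probabilities?" *Mathematics of Operations Research*, 22, 872–885.

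Scarf, H. [1959] "Bayes Solutions of the Statistical Inventory Problem," *Annals of Mathematical Statistics*, 30, 490–508.

______, [1960] "The Optimality of (S,s) Policies in the Dynamic Inventory Problem," in *Mathematical Methods in the Social Sciences 1959* (ed. by K.J. Arrow, S. Karlin and P. Suppes). Stanford: Stanford University Press.

Shapiro, A., E. Zhou, Y. Lin and Y. Wang [2023] "Episodic Bayesian Optimal Control with Unknown Randomness Distributions," arXiv:2308.08478.

Zhou, Y., Y. Song and S. Yüksel [2024] "Robustness to Model Approximation, Model Learning from Data, and Sample Complexity in Wasserstein Regular MDPs," arXiv:2410.14116.

## NOTES

1. All comparisons are with the 1991 working paper. We have not seen the text of the 2001 journal version, and we know of no other proof of the theorem. In the notation of LOS, our $F_n$ is $E[F_n]$ and our $V_T(x,b_n)$ is $V_T(x,E[F_n])$.

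2. LOS do not list $c+h>0$, but they use it. They define their policies from the property that $G_1(z)\to\infty$ as $|z|\to\infty$, which given $p>c$ is equivalent to $c+h>0$. If $c=h=0$ and $\alpha$ has unbounded support, then $G_1(\cdot,b_n)$ is strictly decreasing and the level $S_1^n$ in their theorem does not exist.

3. The comparison in the proof of (ii) is the usual one and also appears in LOS. For known demand, Feinberg and Lewis [2015] show that limit points of thresholds are optimal as the horizon or the discount factor varies, and Feinberg and Liang [2017] prove a uniqueness result for the discounted reorder point.
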